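# A Short Proof of Hirsch's Bound for Approximating MAX-k-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirsch proved that, for constant $k$ and $\epsilon$, a randomized algorithm can find a $(1-\epsilon)$-approximate solution of MAX-$k$-SAT in time of the order $(2-\frac{2\epsilon}{k+\epsilon+k\epsilon})^N$, where $N$ is the *number of variables*. His proof analyzes a random walk. Later proofs enumerate overlapping sets of variables, or select rarely occurring variables and count the ways of changing them.

We derive the bound, with the same constant and success probability, from one application of Markov's inequality. The algorithm is uniform sampling. The analysis adds noise to an optimal assignment, as Gharibian et al. did for quantum ground states, and follows one true literal in each satisfied clause. It applies to clauses of any length. For constant $\epsilon\le\frac12$, a variant gives the bound $2^{(1-H(\epsilon))N}$, where $H$ is the binary entropy. This is optimal for uniform sampling up to a polynomial factor.

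## 1 Introduction

Exhaustive search solves the maximum satisfiability problem by examining $2^N$ assignments. Hirsch [5] showed that, for clauses of bounded length, giving up any constant fraction of the optimum lowers the base of this exponent. This paper gives a proof of his bound that takes a few lines. We first fix notation and review the earlier proofs.

**Basic definitions.** A formula $F$ in *CNF* is a multiset of clauses over $N\ge1$ Boolean variables, and a clause is a nonempty disjunction of literals. The formula is in *$k$-CNF* if no clause has more than $k$ literals. We write $\mathrm{OptVal}(F)$ for the largest number of clauses that one assignment can satisfy, and call an assignment attaining it *optimal*. Finding one is the *MAX-SAT* problem, or *MAX-$k$-SAT* when $F$ is in $k$-CNF.

Throughout, $0<\epsilon<1$ is a constant. As in [5], an assignment is *admissible* if it satisfies at least $(1-\epsilon)\mathrm{OptVal}(F)$ clauses. (For $\epsilon\ge1$ every assignment would be admissible.) The size of $F$ in bits is $|F|$, and $H(x)=-x\log_2x-(1-x)\log_2(1-x)$. Time bounds in this section omit factors polynomial in $|F|$.

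**Hirsch's Bound.** The main result of [5] is that an admissible assignment of a $k$-CNF formula can be found with probability at least $1-\frac1e$ in time $c_{k,\epsilon}^N$, where

$$c_{k,\epsilon}=2-\frac{2\epsilon}{k+\epsilon+k\epsilon}.$$

The algorithm runs random walks from random initial assignments. The proof compares the optimum with the total number of clauses, estimates the probability of a step towards an optimal assignment, and sums over the initial distances. Using Schöning's analysis of random walks [8], Hirsch lowers the base to $c'_{k,\epsilon}=2-\frac{2\epsilon}{k(1+\epsilon)}$. Using also a reduction of Yannakakis [9], he obtains $c''_{2,\epsilon}=2-\frac{3\epsilon}{1+3\epsilon}$ for MAX-2-SAT.

**Later Algorithms.** Escoffier, Paschos and Tourniaire [3] obtain the deterministic bound $2^{(1-\epsilon/(1-\alpha))N}$ for MAX-SAT, where $\alpha\le1-\epsilon$ is a ratio achievable in polynomial time. They build a balanced family of subsets of the variables, enumerate the assignments to each subset, complete each by an $\alpha$-approximation algorithm, and average over the family. Alman, Chan and Williams [1] give more involved algorithms that use exponential space. For small $\epsilon$, these are faster than those of [3] and of this paper.

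**Counting Good Assignments.** Liu [6, Lemma 5.5] observed that a random guess already beats $2^N$ for $k$-CNF, because rarely occurring variables can be changed at little cost. Buhrman et al. [2] prove the bound $2^{(1-\frac12H(\epsilon/(2k)))N}$ for uniform sampling. They bound the number of variables below an occurrence threshold, estimate the size of a Hamming ball on those variables, and convert the resulting additive error into a relative one.

Gharibian et al. [4] count the low-energy states of a quantum $k$-local Hamiltonian. They apply independent noise to a ground state and combine Markov's inequality with a bound on a Schatten norm of the noisy state. Their noise rate is of the order $\epsilon/k$.

**Our Results.** We use the algorithm of [2,6]. The analysis follows the scheme of [4], with the norm replaced by the largest probability of a single assignment. We combine it with the fact, also underlying [3], that one true literal keeps a clause satisfied. Our contribution is that this combination yields Hirsch's constant directly: noise of rate $\delta$ gives the base $2-2\delta$ whenever $0<\delta<\epsilon$ and $\delta\le\frac12$. The proof needs no walk, family of subsets, selection of variables, binomial estimate, or lower bound on the optimum.

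The same theorem gives $c'_{k,\epsilon}$, and a different noise improves on $c''_{2,\epsilon}$. Although the bound does not require it, we also recover the guarantee for Hirsch's own algorithm. We do this for all $N$ when $k\ge2$, and for sufficiently large $N$ in the polynomially solvable case $k=1$.

**Organization of the Paper.** The whole proof of the bound is in Sect. 2. Section 3 treats weights, the sharper exponent, and the random walk algorithm. Section 4 lists some remaining questions.

## 2 Main Result

A slightly perturbed optimal assignment is admissible with constant probability, yet each particular outcome of the perturbation is exponentially unlikely. So there are exponentially many admissible assignments, and sampling finds one. The perturbation occurs only in the analysis.

Fix a constant $\delta$ with $0<\delta<\epsilon$ and $\delta\le\frac12$.

**Algorithm 1**

**Input:** *A CNF formula $F$ over $N$ variables.*

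**Output:** *An assignment for $F$.*

**Method:** Draw $T=\lceil\frac{\epsilon}{\epsilon-\delta}(2-2\delta)^N\rceil$ assignments independently and uniformly, and return one that satisfies the most clauses. □

**Theorem 1** *For every CNF formula $F$, Algorithm 1 runs in time $\mathrm{poly}(|F|)\cdot(2-2\delta)^N$, and its output is admissible with probability at least $1-\frac1e$. In particular, for every $k\ge1$, the choice $\delta=\frac{\epsilon}{k+\epsilon+k\epsilon}$ gives the time bound $\mathrm{poly}(|F|)\cdot c_{k,\epsilon}^N$.*

**PROOF.** Let $S$ be an optimal assignment, let $m=\mathrm{OptVal}(F)$, and let $a$ be the number of admissible assignments. Obtain $B$ from $S$ by flipping each variable independently with probability $\delta$.

Each of the $m$ clauses satisfied by $S$ has a true literal, and stays satisfied unless that literal is flipped. Hence $B$ loses at most $\delta m$ of these clauses in expectation. To be inadmissible it must lose more than $\epsilon m$, which by Markov's inequality has probability at most $\delta/\epsilon$. Since $\delta\le\frac12$, no value of $B$ has probability above $(1-\delta)^N$. Therefore

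$$1-\frac{\delta}{\epsilon}\;\le\;\Pr[B\text{ is admissible}]\;\le\;a\,(1-\delta)^N. \tag{1}$$

Thus $T\ge2^N/a$, and all $T$ samples are inadmissible with probability $(1-a/2^N)^T\le e^{-Ta/2^N}\le\frac1e$. Each sample takes polynomial time. The stated choice of $\delta$ is allowed because $k+\epsilon+k\epsilon\ge1+2\epsilon$. □

**Remark 2** *The choice $\delta=\frac{\epsilon}{k(1+\epsilon)}$ is also allowed, and gives the base $c'_{k,\epsilon}$ of [5, Theorem 4]. Only the best sample so far has to be stored, so polynomial space suffices.*

## 3 Generalizations and improvements

### 3.1 Weights and arbitrary constraints

If the clauses have nonnegative weights, read $m$ and the loss as total weights. The proof is otherwise unchanged.

If the clauses are replaced by arbitrary constraints on at most $k$ Boolean variables, a constraint satisfied by $S$ is lost with probability at most $k\delta$. So Theorem 1 holds under the additional condition $k\delta<\epsilon$, with $\frac{\epsilon}{\epsilon-k\delta}$ in place of $\frac{\epsilon}{\epsilon-\delta}$ in the definition of $T$. Both choices of $\delta$ in Sect. 2 meet this condition.

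### 3.2 The best exponent for sampling

The second inequality in (1) is wasteful because the values of $B$ are not equally likely. Flipping a fixed number of variables makes them so. We use the standard estimates [7, Chapter 10]

$$\binom Nt\ge\frac{2^{H(t/N)N}}{N+1}\quad(0\le t\le N),\qquad\sum_{i\le\epsilon N}\binom Ni\le2^{H(\epsilon)N}\quad(\epsilon\le\tfrac12). \tag{2}$$

**Theorem 3** *Let $0<\epsilon\le\frac12$ be a constant. For every CNF formula, $\mathrm{poly}(N)\cdot2^{(1-H(\epsilon))N}$ independent uniform samples contain an admissible assignment with probability at least $1-\frac1e$. For some 1-CNF formula over $N$ variables, $(1-\frac1e)\,2^{(1-H(\epsilon))N}$ samples are necessary.*

**PROOF.** If $N<1/\epsilon$, a constant number of samples is enough. Otherwise put $t=\lfloor\epsilon N\rfloor-1$, and obtain $B$ from $S$ by flipping a uniformly random set of $t$ variables. Each variable is flipped with probability $t/N$, and each possible value of $B$ has probability $1/\binom Nt$. The argument for (1) now gives

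$$\frac1N\;\le\;1-\frac{t}{\epsilon N}\;\le\;a\Big/\binom Nt.$$

Hence $\lceil N2^N/\binom Nt\rceil$ samples suffice. Since $|t/N-\epsilon|\le2/N$ and $H$ is differentiable at $\epsilon$, we have $H(t/N)N=H(\epsilon)N-O(1)$. The first claim follows from (2).

By (2), the formula $x_1\wedge\dots\wedge x_N$ has at most $2^{H(\epsilon)N}$ admissible assignments. A union bound over the samples gives the second claim. □

**Remark 4** *Theorem 3 implies the MAX-2-SAT bound of [5, Theorem 6], for clauses of any length. For $\epsilon\le\frac12$, the weighted inequality of arithmetic and geometric means gives*

$$2^{1-H(\epsilon)}=2\epsilon^\epsilon(1-\epsilon)^{1-\epsilon}\le2\bigl(\epsilon^2+(1-\epsilon)^2\bigr)=2-4\epsilon(1-\epsilon)<c''_{2,\epsilon},$$

*where the last step uses $(1-\epsilon)(1+3\epsilon)\ge1$. For $\epsilon>\frac12$, the case $\epsilon=\frac12$ already gives polynomial time.*

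### 3.3 The random walk algorithm

Put $p=\frac{\epsilon}{k(1+\epsilon)}$. Hirsch's algorithm makes $\lceil(2-2\delta)^N\rceil$ independent walks, each from a uniform initial assignment. A step chooses a falsified clause uniformly and flips a uniformly chosen variable in it. The algorithm stops early if no clause is falsified, and returns the best assignment seen. In [5, Theorem 1], $\delta=\frac{\epsilon}{k+\epsilon+k\epsilon}<p$ and a walk has $N-1$ steps. In [5, Theorem 4], $\delta=p$ and a walk has $3N$ steps.

By Theorem 1, the initial assignments of $\lceil\frac{\epsilon}{\epsilon-\delta}\rceil$ runs already give success probability at least $1-\frac1e$. For $k\ge2$ this means two runs. The only purpose of this subsection is to remove that constant factor.

**Proposition 5** *Let $F$ be in $k$-CNF. If $k\ge2$, one run of either version of Hirsch's algorithm returns an admissible assignment with probability at least $1-\frac1e$. If $k=1$, the same holds when $N$ is sufficiently large in terms of $\epsilon$.*

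**PROOF.** Let $Z/2^N$ be the probability that one walk meets an admissible assignment, so $Z\ge a$. There are at least $(2-2p)^N$ walks. As in Theorem 1, it is therefore enough to show that $Z(1-p)^N\ge1$.

For large $N$ this follows from (1), applied with any fixed noise rate strictly between $p$ and $\min(\epsilon,\frac12)$. Now let $k\ge2$ and let $N$ be arbitrary.

*Case $a\ge2$.* Use noise of rate $p$. Then $B=S$ with probability $(1-p)^N$, and every other value has probability at most $p(1-p)^{N-1}$. So (1) sharpens to

$$1-\frac p\epsilon\le\bigl(1+(a-2)p\bigr)(1-p)^{N-1}\le\frac a2(1-p)^{N-1}.$$

Consequently,

$$a(1-p)^N\ge2(1-p)\Bigl(1-\frac p\epsilon\Bigr)\ge2\Bigl(1-p-\frac p\epsilon\Bigr)=2\Bigl(1-\frac1k\Bigr)\ge1.$$

*Case $a=1$.* If $N=1$, there are two walks, and one of them starts at $S$ with probability $\frac34>1-\frac1e$. If $N\ge2$, we apply the idea of Hirsch's estimate to the first step of a walk.

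Let $S$ falsify $u$ clauses. Let $S_i$ be $S$ with $x_i$ flipped, and suppose that this flip loses $l_i$ clauses and gains $g_i$. Since $S_i$ is inadmissible, $l_i-g_i>\epsilon m$. A clause satisfied by $S$ is lost for at most one $i$, and a clause falsified by $S$ is gained for at least one. Summing over $i$ gives $m-u>N\epsilon m$. Hence $u<(1-N\epsilon)m$, and in particular $N<1/\epsilon$.

The assignment $S_i$ falsifies at most $l_i+u$ clauses, and the $l_i>\epsilon m$ lost ones contain the variable $x_i$. So the first step from $S_i$ reaches $S$ with probability at least

$$\frac{l_i}{k(l_i+u)}\ge\frac{\epsilon}{k(1+\epsilon-N\epsilon)}\ge\frac{\epsilon}{k(1+\epsilon)-N\epsilon}=\frac{p}{1-Np}.$$

Thus $Z\ge1+\frac{Np}{1-Np}=\frac1{1-Np}\ge(1-p)^{-N}$, by Bernoulli's inequality. □

**Remark 6** *The second case occurs only when $N<1/\epsilon$. So for $k\ge2$ and $N\ge1/\epsilon$, Hirsch's algorithm keeps its guarantee even if all its local search steps are deleted.*

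## 4 Conclusion

Hirsch's time bound follows from inequality (1), which compares two estimates for a noisy copy of an optimal assignment. The length of the clauses does not enter this inequality. For constant $\epsilon\le\frac12$, the same comparison determines the worst-case cost of uniform sampling up to a polynomial factor.

### 4.1 Further work

Algorithm 1 uses the formula only to compare samples. One could instead sample some of the variables and pass the rest to a polynomial-time approximation algorithm, in the spirit of [3]. We have not determined whether the two savings can be combined.

### 4.2 Open Questions

(1) For fixed $k\ge3$ and small $\epsilon$, does one of Hirsch's walks succeed, on every $k$-CNF formula, with probability exponentially larger than $2^{-(1-H(\epsilon))N}$?

(2) Theorem 3 saves $\Theta(\epsilon\log\frac1\epsilon)N$ in the exponent as $\epsilon\to0$. In exponential space, a saving of $\Omega(\epsilon^\gamma)N$ with a constant $\gamma<1$ is known for MAX-$k$-SAT [1]. Can such a saving be achieved in polynomial space?
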